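# Learning a Linear Classifier from Cross-Moments Takes Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the distribution of $X$ is known exactly and $Y$ is a noiseless linear classification of $X$. Can we predict $Y$ from approximate cross-moments $\mathbb E[Y\Phi(X)]$, if the feature map $\Phi$ may be tailored to that distribution? This is the information used by the minimax approach of Farnia and Tse. We show that the answer is no, even after polynomially many rounds of adaptively redesigning $\Phi$. For every $K$ there is $c>0$ such that, under an explicit distribution on $\{\pm1\}^d$, every learner using $d^{c}$ rounds of cross-moments of accuracy $d^{-K}$ has error at least $1/2-d^{-c}$ on some linear classifier. Neither the number of features nor the computation is restricted. Since polynomially many rounds are known to suffice, the number of rounds needed is $d^{\Theta(1)}$. We derive lower bounds for maximum conditional entropy under any loss, for data-dependent kernels, for gradient methods with unsupervised pretraining, and for locally private learning with public unlabeled data.

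## 1 Introduction

The minimax approach of Farnia and Tse [1] fixes the marginal distribution of the features, constrains the cross-moments between features and label up to a tolerance, and predicts from a distribution of maximum conditional entropy under these constraints. The labels therefore enter through a single vector of averages.

To see why this matters, consider a genetic study in which unlabeled genomes are plentiful, while hospitals release disease status only through summary statistics. An analyst can proceed in three steps:

1. Use the marginal $P_X$ to design a feature map $\Phi$.
2. Request an estimate of $\mathbb E[Y\Phi(X)]$.
3. Output a prediction rule, or return to Step 1 with what has been learned.

The minimax approach makes one pass through these steps. Boosting and gradient descent make many, and each pass requires a new round of requests. How many rounds are necessary?

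The basic test case is a noiseless linear classifier, and here there are reasons to expect that one round is enough. It is enough when the classifier has a large margin. It is also enough under the uniform distribution on the hypercube, by the robust versions of Chow's theorem [2]. Under distributional assumptions, public unlabeled data likewise allows one-round locally private learning [3]. For arbitrary marginals, the statistical query algorithms of [4, 5] succeed with polynomially many rounds.

The known lower bounds leave this question open. Kasiviswanathan et al. [6] separate one round from two under a fixed marginal, using a class built from parities. For linear classifiers, the closest results are those of Daniely and Feldman [7] and Dagan and Feldman [8]. They rule out one round when the label queries must be chosen without knowledge of the marginal. Step 1 is exactly what they exclude, and the large-margin problem of [8] becomes easy once it is allowed. The lower bounds of [9, 10] permit any number of rounds but need label noise. To our knowledge, no superpolynomial lower bound was known for noiseless linear classifiers under a known marginal, even for one round.

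In this paper, we prove that polynomially many rounds are necessary. The bound holds under one fixed isotropic marginal, and it applies to any learner whose advantage over random guessing exceeds $d^{-c}$. For a single round, it holds even if the cross-moments have accuracy $2^{-(\log d)^{1.99}}$. Thus, under this marginal, no choice of features lets the minimax approach certify a useful risk for all linear classifiers.

The proof uses several known ideas. A parity agrees with a low-degree polynomial near the middle of the cube, as in [11]. Geometrically decreasing weights turn a list of polynomial tests into one threshold [12], and dual witnesses for such lists can be built by successive cancellation [13]. We hide variables among decoys as in the pattern matrix method [14], and use the vanishing moments of the Prouhet–Thue–Morse sequence [15]. The new step makes the cancellation part of the classifier itself. Each level of our list simulates the visible part of the levels below it and outputs the opposite, using only deterministic $\pm1$ labels.

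## 2 Two Examples

We first give two examples of what one round achieves. Let $Y\in\{\pm1\}$ and $\|\Phi(x)\|_2\le1$. The uncertainty set of [1] around a distribution $Q$ is

$$\Gamma_\Phi(Q)=\bigl\{P:\ P_X=Q_X,\ \ \|\mathbb E_P[Y\Phi(X)]-\mathbb E_Q[Y\Phi(X)]\|_2\le\epsilon\bigr\}.$$

For the 0-1 loss, the duality of [1, Theorem 2] expresses the minimax risk through the minimax hinge loss:

$$\max_{P\in\Gamma_\Phi(Q)}H_{0\text{-}1}(Y|X)=\min_\alpha\ \mathbb E_Q\max\Bigl\{0,\ \frac{1-Y\alpha^T\Phi(X)}2,\ -Y\alpha^T\Phi(X)\Bigr\}+\frac\epsilon2\|\alpha\|_2. \tag{1}$$

### 2.1 Large Margin: Small Minimax Risk

Suppose a unit vector $w$ satisfies $Yw^T\Phi(X)\ge\gamma$ almost surely. Taking $\alpha=w/\gamma$ in (1) bounds the minimax risk by $\epsilon/(2\gamma)$, whatever the marginal.

### 2.2 Arbitrary Margin: A Small Advantage

Suppose $X$ is uniform on a finite set of at least $d$ points in $\mathbb R^d$. Fix one weight vector for each strict linear labeling, and perturb the points into general position without changing any of these labels. Forster's theorem [16] gives an invertible matrix $A$ for which $\Phi(x)=Ax/\|Ax\|_2$, evaluated at the perturbed points, has second moment $I/d$.

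Every linear labeling then has a unit vector $\alpha$ with $Y\alpha^T\Phi=|\alpha^T\Phi|\ge(\alpha^T\Phi)^2$. By (1), its minimax risk is at most $1/2-1/(2d)+\epsilon/2$. Knowledge of the marginal thus gives an inverse-polynomial advantage in one round, however small the original margin. We will show that an inverse-polynomial advantage is in general all it gives.

## 3 Learning from Cross-Moments

### 3.1 Learners, Rounds, Tolerance

A *linear classifier* is a function $f(x)=\operatorname{sign}(w^Tx)$ with $w^Tx\ne0$ on the support of $P_X$. An *$r$-round learner with tolerance $\epsilon$* knows $P_X$. In round $i$ it chooses a map $\Phi_i$ into the unit ball of any Hilbert space, and receives some vector $v_i$ satisfying

$$\|v_i-\mathbb E[f(X)\Phi_i(X)]\|\le\epsilon.$$

The map $\Phi_i$ may depend on earlier answers. After $r$ rounds the learner outputs an arbitrary prediction rule. Both the learner and the rule may be randomized. The learner's *error* is the probability of misclassifying a fresh $X$, averaged over this randomness. All logarithms are base 2.

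### 3.2 Examples

**Statistical queries.** A query $g_j(x,y)\in[-1,1]$ in the model of [17] can be written as $u_j(x)+y\phi_j(x)$, where $|\phi_j|\le 1$ and $\mathbb E u_j$ is known. Hence $T$ simultaneous queries of tolerance $\tau$ are answered in one round, with $\Phi=(\phi_j)_j/\sqrt T$ and $\epsilon=\tau/\sqrt T$.

**Gradient methods.** A per-example gradient of norm at most one also has the form $u(x)+y\Phi(x)$ with $\|\Phi\|\le1$. Each evaluation of the population gradient to accuracy $\epsilon$ is therefore one round. The architecture is arbitrary, and the initialization may depend on $P_X$ in any way.

### 3.3 Lower Bound on the Number of Rounds

The following is our main result. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all integers $m\ge C$, $r\ge m^4$ and*

$$d\ \ge\ r^{\lambda(m)},\qquad\text{where }\ \lambda(m)=\sqrt m\;2^{C\sqrt{\log m}},$$

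*there is an explicit distribution $P_X$ on $\{\pm1\}^d$, with $\mathbb E[XX^T]=I$, under which every $r$-round learner with tolerance $r^{-m}$ has error at least $1/2-1/r$ for some linear classifier and some admissible way of answering.*

The exponent of the tolerance is $m$, while that of the dimension is only $m^{1/2+o(1)}$. This gap gives two regimes.

**Corollary 1.**

*(a) For every $K\ge1$ there is $c>0$ such that, for all large $d$, some marginal on $\{\pm1\}^d$ forces error at least $1/2-d^{-c}$ on every learner with at most $d^c$ rounds and tolerance $d^{-K}$. One can take $c=K^{-1-o(1)}$ as $K\to\infty$.*

*(b) For every $\eta\in(0,1)$ and all large $d$, some marginal on $\{\pm1\}^d$ forces error at least $1/2-1/\log d$ on every learner with at most $\log d$ rounds and tolerance $2^{-(\log d)^{2-\eta}}$.*

Linear classifiers on $\{\pm1\}^d$ can be learned to any constant error, under any marginal, with polynomially many statistical queries of inverse-polynomial tolerance [4, 5]. Part (a) therefore determines the number of rounds up to the exponent, which we do not determine. By Section 3.2, it also shows that no amount of width or unsupervised pretraining reduces the number of inverse-polynomially accurate gradient steps to $d^{o(1)}$.

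The theorem concerns approximate population moments. A learner that sees individual labeled examples can find a consistent linear classifier by linear programming.

## 4 Hiding a Linear Classifier from Cross-Moments

We derive Theorem 1 from the existence of two polynomial threshold functions that disagree almost everywhere, and whose low-degree part reveals only a few levels of their variables at a time.

**Theorem 2.** *Let $m$ be sufficiently large, let $q=2^h\ge m^{16}$ for an integer $h$, and let $N\le(m+1)q^{1/4}$. There are two $\pm1$-valued functions $F_b$, $b\in\{\pm1\}$, of uniform bits $z_e\in\{\pm1\}$, arranged in levels $1,\dots,N$ of at most $8hm^6$ bits each, with the following properties.*

*(i) Each $F_b$ is the sign of a nowhere-vanishing polynomial. Each of its monomials has degree at most $D=h\sqrt m\,2^{O(\sqrt{\log m})}$ and lies within $m+2$ consecutive levels.*

*(ii) $\Pr[F_+=F_-]\le q^{-1/2}$.*

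*(iii) For every $\ell$ with $m<\ell\le N$,*

$$F_b=F^{(\ell)}+U_{b,\ell}+E_{b,\ell}.$$

*Here $F^{(\ell)}$ is independent of $b$ and depends only on levels $\ge\ell-m$. Every Fourier monomial of $U_{b,\ell}$ contains more than $hm$ variables from levels $\le\ell$. Moreover, $\|U_{b,\ell}\|_\infty\le3$ and $\|E_{b,\ell}\|_\infty\le q^{1-m}$.*

The function $F_b$ is a decision list read from level $N$ downward. Each level decodes symbols from its bits, and these symbols are nearly invisible to low-degree polynomials. Usually the first symbol passes control to the next level, so most inputs reach level 1, where $b$ flips the label.

The symbols do leave a small low-degree trace. To remove it, the level above occasionally takes control, uses its own symbols as a random seed, and outputs a label whose average cancels that trace. This leaves a smaller trace, which the next level cancels in turn. After $m$ levels the remainder is negligible. Each cancellation is verified by tests that read only $O(\log m)$ symbols, so the degree does not accumulate along the list.

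Finally, we hide each bit next to a decoy. Property (iii) then implies that a round of cross-moments need reveal the positions of only $m+1$ further levels.

## 5 Applications

In this section $m$, $r$ and $P_X$ are as in Theorem 1, and $\epsilon=r^{-m}$.

### 5.1 Maximum Conditional Entropy and Kernels

For a nonnegative loss $L$, let $H_L(Y|X)=\inf_\psi\mathbb E\,L(Y,\psi(X))$ be the conditional entropy of [1]. Let $H_L^{\rm unif}$ be the entropy of a uniform binary label.

**Corollary 2.** *For every map $\Phi$ into the unit ball of a Hilbert space there is a linear classifier $f$ such that the distribution $Q$ of $(X,f(X))$ satisfies, for every nonnegative loss $L$ and every vector $\alpha$,*

$$\max_{P\in\Gamma_\Phi(Q)}H_L(Y|X)\ge\Bigl(1-\frac1r\Bigr)H_L^{\rm unif},\qquad \mathbb E_Q\max\{0,1-Y\langle\alpha,\Phi(X)\rangle\}\ge1-\frac1r-\epsilon\|\alpha\|.$$

The generalization bound of [1, Theorem 3] is informative for $n$ samples only when $\epsilon\gg n^{-1/2}$. The first inequality shows that, for polynomial $n$, the minimax risk to which that bound compares can be nearly trivial for every feature map.

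The second inequality applies to every bounded kernel chosen with knowledge of the marginal. With the parameters of Corollary 1(b), hinge risk $0.99$ requires norm $2^{(\log d)^{2-o(1)}}$ for some linear classifier.

### 5.2 Local Privacy with Public Unlabeled Data

Consider $n$ users, each holding one independent labeled example and sending one message from a finite set. A user's message distribution $R(\cdot|x,y)$ is *$\xi$-locally private* if changing $(x,y)$ changes each probability by a factor of at most $e^\xi$. The users speak in $r$ batches, and their randomizers may depend on $P_X$ and on earlier batches.

**Corollary 3.** *If $ne^\xi\le r^{m-2}$, every such protocol has error at least $1/2-2/r$ on some linear classifier.*

Thus, for fixed $\xi$, polynomially many users require polynomially many rounds, even with unlimited public unlabeled data. This statement involves no adversarial answers.

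## 6 Appendix

### 6.1 Proof of Theorem 1

By enlarging $C$, we may round $r$ up to a power of two. Apply Theorem 2 with $q=r^4$ and $N=r(m+1)$, and put $\epsilon=r^{-m}=q^{-m/4}$.

**The marginal and the targets.** For each bit $z_e$, introduce two independent uniform raw bits $x_{e,0},x_{e,1}\in\{\pm1\}$ in the same level. Let $X$ list, without repetition, all multilinear monomials in the raw bits that have degree at most $D$ and lie within $m+2$ consecutive levels. Such a window has at most $n_1=16hm^6(m+2)$ raw bits, and we may assume $h\le D\le n_1$. The number of coordinates of $X$ is therefore at most

$$N(en_1/D)^D\le Nm^{8D}\le r^{\lambda(m)}.$$

Append further independent raw bits to reach dimension $d$. Distinct monomials are orthonormal, so $\mathbb E[XX^T]=I$.

A *selector* $\pi$ chooses one raw bit from each pair. Write $x_\pi=(x_{e,\pi(e)})_e$. By property (i), each $f_{\pi,b}=F_b(x_\pi)$ is a linear classifier of $X$. We draw $\pi$ and $b$ uniformly and independently.

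**An idealized run.** Fix the learner's randomness, and let $\ell_i=N-(i-1)(m+1)$, so that $\ell_r=m+1$. In round $i$, answer

$$v_i=\mathbb E_x\bigl[F^{(\ell_i)}(x_\pi)\Phi_i(X)\bigr].$$

This run does not depend on $b$. Since $\ell_i-m=\ell_{i+1}+1$, induction shows that $\Phi_i$ depends on $\pi$ only through the levels above $\ell_i$.

Let $\widehat\Phi_i$ denote the Fourier coefficients of $\Phi_i$ as a function of the raw bits. Their squared norms sum to at most one. For a set $S$ of $z$-variables, let $\pi(S)$ be the corresponding set of selected raw bits. Define

$$\Delta_i^2=\sum_S\|\widehat\Phi_i(\pi(S))\|^2,$$

where the sum runs over sets $S$ with more than $hm$ variables in levels $\le\ell_i$. Property (iii) and Cauchy–Schwarz give, for both values of $b$,

$$\|\mathbb E[f_{\pi,b}\Phi_i]-v_i\|\le3\Delta_i+q^{1-m}. \tag{2}$$

Condition on $\pi$ above level $\ell_i$, which fixes $\Phi_i$. A given set of raw bits contributes to $\Delta_i^2$ only if it has more than $hm$ members in levels $\le \ell_i$ and all of them are selected. This has probability at most $2^{-hm}$, so $\mathbb E_\pi\Delta_i^2\le q^{-m}$.

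Since $q^{1-m}\le\epsilon/2$, Markov's inequality shows that the right side of (2) exceeds $\epsilon$ with probability at most $36q^{-m/2}$.

**The actual run.** Answer $v_i$ whenever it is admissible, and give the exact cross-moment otherwise. This run agrees with the idealized one except with probability $36rq^{-m/2}$.

The idealized output is independent of $b$. By property (ii), its error averaged over $b$ is at least $(1-q^{-1/2})/2$. Hence the actual error, averaged over $\pi$, $b$ and the learner's randomness, is at least

$$\frac12-\frac{q^{-1/2}}2-36rq^{-m/2}\ \ge\ \frac12-\frac1r.$$

Some pair $(\pi,b)$ attains this bound. ∎

### 6.2 Proof of Theorem 2

Throughout, $m$ exceeds a sufficiently large absolute constant, and $[q]=\{0,\dots,q-1\}$. Let $J=\lceil11\sqrt{\log m}\rceil$, and let $k+1$ be the least power of two greater than $256\cdot4^Jm$. Then $k=m\,2^{O(\sqrt{\log m})}$ and $k+1\le m^2$.

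#### 6.2.1 Cells

Partition $\{0,\dots,k\}$ into consecutive intervals of length $2^J$, called *cells*. Let $\tau(v)\in\{\pm1\}$ be the parity of the last $J$ binary digits of $v$. The *weight* of a string of $\pm1$ bits is its number of $-1$ entries.

**Lemma 1.** *For each cell $I$ there is a function $\rho_I$ on $\{0,\dots,k\}$, with $\|\rho_I\|_\infty\le(k+1)^{-25}$, such that $\tau\mathbf 1_I-\rho_I$, applied to the weight of $k$ uniform bits, has no Fourier coefficient of degree at most $m$.*

*Proof.* By symmetry, we need $\tau\mathbf 1_I-\rho_I$ to be orthogonal to every sequence $g(v)=\binom kv p(v)$ with $\deg p\le m$. By the Hahn–Banach theorem, it suffices to show

$$\Bigl|\sum_{v\in I}\tau(v)g(v)\Bigr|\le(k+1)^{-25}\quad\text{for all such }g\text{ with }\|g\|_1=1. \tag{3}$$

Expanding $p$ in falling factorials gives $\sum_vg(v)\zeta^v=(1+\zeta)^{k-m}R(\zeta)$ with $\deg R\le m$. Let $\hat g(\xi)$ be the value at $\zeta=e^{i\xi}$, so that $|\hat g|\le1$. Put $\theta=\sqrt{m/k}$.

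At the nodes $\zeta_j=e^{ij\theta/m}$, $0\le j\le m$, the inequality $\cos x\ge e^{-x^2}$ for $|x|\le1$ gives $|R(\zeta_j)|\le2^{m-k}e^{m/4}$. For $\theta\le|\xi|\le\pi$ we have $|e^{i\xi}-\zeta_j|\le2|\xi|$, and also $|\zeta_j-\zeta_{j'}|\ge\theta|j-j'|/(2m)$. Writing $t=|\xi|/\theta$, Lagrange interpolation gives

$$|R(e^{i\xi})|\le2^{m-k}e^{m/4}\sum_{j=0}^m\frac{(4mt)^m}{j!\,(m-j)!}\le2^{m-k}(28t)^m.$$

Moreover, $|1+e^{i\xi}|^{k-m}\le2^{k-m}e^{-mt^2/16}$. Thus for $t\ge16$,

$$|\hat g(\xi)|\le(28te^{-t^2/16})^m\le2^{-m}.$$

The transform of $\tau\mathbf 1_I$ has modulus $\prod_{j<J}|1-e^{i2^j\xi}|$. This is always at most $2^J$, and it is at most $2^{-J^2/2}$ when $|\xi|\le16\theta\le2^{-J}$. By Parseval's identity, the left side of (3) is at most

$$2^{-J^2/2}+2^{J-m}\le m^{-50}\le(k+1)^{-25}.\qquad ∎$$

#### 6.2.2 Blocks and Symbols

Call a function of the bits *pure* if it has no Fourier coefficient of degree at most $hm$, and write $f\equiv g$ when $f-g$ is pure. Linear combinations preserve purity. So does multiplication by any function of a disjoint set of bits.

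A *block* consists of $8h$ groups of $k$ bits. Its *state* is the vector of group weights,

$$\sigma=(v_1,\dots,v_{8h})\in\Sigma:=\{0,\dots,k\}^{8h}.$$

A polynomial in the state is a polynomial of at most the same degree in the bits. Put $D_0=\lceil66h\sqrt k\rceil$ and $\delta=|\Sigma|^{-2}$.

**Lemma 2.** *There are a set $W\subset\Sigma$ and a symbol map $y:W\to[q]$ with the following properties.*

*(a) $\Pr[\sigma\notin W]\le q^{-5}$.*

*(b) Every function on $W$ extends to a polynomial of degree at most $D_0$. If $E$ is $W$ or a single state, some nonnegative polynomial $V_E$ of degree at most $D_0$ has zero set exactly $E$ in $\Sigma$.*

*(c) For $a\in[q]$, the function $e_a=q\,\mathbf 1[\sigma\in W,\ y(\sigma)=a]$ satisfies $e_a\equiv\mathbf 1_W+\beta_a$ for some function $\beta_a$ on $\Sigma$ with $\|\beta_a\|_\infty\le\delta$.*

*Proof.* Number the cells $0,1,\dots$ in order of distance from $k/2$, and let $\gamma(v)$ be the number of the cell containing $v$. Then $\gamma(v)\le2^{1-J}|v-k/2|+1$. Define

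$$W=\Bigl\{\sigma:\ \sum_j\gamma(v_j)\le8h\bigl(2^{1-J}\sqrt k+1\bigr)\Bigr\}.$$

This set is a union of products of cells.

(a) Outside $W$ we have $\sum_j|v_j-k/2|>8h\sqrt k$. This sum has mean at most $4h\sqrt k$, and each of the $8hk$ bits changes it by at most one. The bounded differences inequality gives probability at most $e^{-4h}\le q^{-5}$.

(b) List the weights as $v^{(0)},\dots,v^{(k)}$, cell by cell in the order above, and identify a state with its vector of positions in this list. Then $W$ is closed under decreasing coordinates. Its members have coordinate sum at most $16h\sqrt k+16h2^J\le32h\sqrt k$.

For a position vector $e$, the Newton polynomial

$$n_e(\sigma)=\prod_j\prod_{i<e_j}(v_j-v^{(i)})$$

is nonzero exactly when the position vector of $\sigma$ dominates $e$. By triangularity, the $n_e$ with $e\in W$ span all functions on $W$. For $V_W$, take the sum of $n_e^2$ over the minimal $e\notin W$. For a single state, take the squared Euclidean distance to it.

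(c) Choose an $h\times8h$ matrix $G$ over $\mathbb F_2$ whose nonzero row combinations all have weight at least $2h$. One exists, since a random matrix fails with probability at most $2^he^{-h}<1$. Identify $[q]$ with $\mathbb F_2^h$, and let $y(\sigma)$ be $G$ applied to the bits $(1-\tau(v_j))/2$.

Expanding the indicator of $y=a$ in characters writes $e_a-\mathbf 1_W$ as a sum of fewer than $2^h$ terms

$$\pm\,\mathbf 1_W\prod_{j\in S}\tau(v_j),\qquad|S|\ge2h.$$

Split each term over the at most $|\Sigma|$ products of cells in $W$. In $2h$ of the coordinates in $S$, substitute $\tau\mathbf 1_I=(\tau\mathbf 1_I-\rho_I)+\rho_I$, and expand into $4^h$ products.

A product with at least $h$ factors of the first kind is pure, by Lemma 1. Every other product is bounded by $2^h(k+1)^{-25h}$. Let $\beta_a$ be the sum of all these other products. Then

$$\|\beta_a\|_\infty\le|\Sigma|\,16^h(k+1)^{-25h}\le|\Sigma|(k+1)^{-24h}=\delta.\qquad ∎$$

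Each level consists of $M=m^4$ blocks, numbered $0,\dots,M-1$, so it has $8hkM\le8hm^6$ bits. Let $\Omega_l$ be the indicator that all states in level $l$ lie in $W$. When $\Omega_l=1$, write the symbols of that level as $(a,u_1,\dots,u_{M-1})$. Any expression multiplied by $\Omega_l$ is understood to be zero when $\Omega_l=0$.

#### 6.2.3 Samplers

A *sampler* consists of a seed $u\in[q]^n$ and a finite list of tests. Each test reads at most $w=\lceil20\log m\rceil$ fixed symbols of the seed. Depending on their values, it passes, fails, or names one block and requires its state to lie in a set $E$, where $E$ is $W$ or a single state.

Let $\operatorname{acc}(u)$ be the indicator that all tests pass, viewed as a function of the block states. With $u$ uniform, define

$$\operatorname{val}=\mathbb E_u\bigl[(-1)^{u_1}\operatorname{acc}(u)\bigr],\qquad\operatorname{mass}=\max_{\text{states}}\mathbb E_u[\operatorname{acc}(u)].$$

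Thus $|\operatorname{val}|\le\operatorname{mass}\le1$. The next lemma says that running a sampler on the symbols of a level leaves a trace described by another sampler, with smaller mass and the same bound $w$.

**Lemma 3.** *Let $\mathcal S$ be a sampler with seed length $n<M$ that names only blocks below level $l$. Let $A,B:[q]\to[-2,2]$ satisfy $\sum_a(A(a)+B(a))=0$, and let $1/q\le|c|\le1$. There is a sampler $\mathcal S'$ such that*

$$\Omega_l\bigl[A(a)(-1)^{u_1}\operatorname{acc}_{\mathcal S}(u)+B(a)\operatorname{val}_{\mathcal S}\bigr]\equiv c\operatorname{val}_{\mathcal S'}+E,\qquad\|E\|_\infty\le(m+2)q^{-m}, \tag{4}$$

*where $(a,u)$ are the first $n+1$ symbols of level $l$. Its seed length is at most $n+3m^2$, and its mass is at most $\operatorname{mass}(\mathcal S)/q$. It names only blocks named by $\mathcal S$ and blocks of level $l$.*

*Proof.* **Computing the trace.** Let $\sigma_i$ be the state of block $i$ in level $l$, and let $y^*=(y_0^*,\dots,y_n^*)=(a^*,u^*)$ be uniform. The left side of (4) equals

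$$\mathbb E_{y^*}\Bigl[(-1)^{u_1^*}\operatorname{acc}_{\mathcal S}(u^*)\,e_{a^*}(\sigma_0)\Bigl(A(a^*)\prod_{i=1}^ne_{y_i^*}(\sigma_i)+B(a^*)\prod_{i=1}^n\mathbf 1_W(\sigma_i)\Bigr)\Bigr]\prod_{i>n}\mathbf 1_W(\sigma_i).$$

In each product the factors involve disjoint blocks. Replacing every $e_a$ by $\mathbf 1_W+\beta_a$ therefore changes the expression by a pure function. The term with no factor $\beta$ vanishes, because $\sum_a(A(a)+B(a))=0$. What remains is

$$\mathbb E_{y^*}\Bigl[(-1)^{u_1^*}\operatorname{acc}_{\mathcal S}(u^*)\sum_{\emptyset\ne S\subseteq\{0,\dots,n\}}\kappa(a^*,S)\prod_{i\in S}\beta_{y_i^*}(\sigma_i)\prod_{i\notin S}\mathbf 1_W(\sigma_i)\Bigr], \tag{5}$$

where the last product runs over all other blocks of the level, and

$$\kappa(a^*,S)=A(a^*)+B(a^*)\mathbf 1[S=\{0\}].$$

The terms with $|S|>m$ contribute at most $4\sum_{\nu>m}(M\delta)^\nu\le q^{-m}$. We now build a sampler for the other terms.

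**Coins.** Suppose a number $x\in[0,1]$ is determined by a few seed symbols. Let $x_1,x_2,\dots$ be its base-$q$ digits, all equal to $q-1$ if $x=1$. A *coin for $x$* uses fresh symbols $p,s_1,\dots,s_m$ and requires

$$1\le p\le m,\qquad s_j=0\ \text{ for }j<p,\qquad s_p<x_p.$$

It passes with probability $\bar x/q$, where $\bar x=\sum_{j\le m}x_jq^{-j}$ is within $q^{-m}$ of $x$. Each of its tests reads $p$, one $s_j$, and the symbols that determine $x$.

**The new seed.** The seed of $\mathcal S'$ consists of a sign symbol $t$, placed first, the word $y^*$, a count $\nu$, one global coin, and $m$ records. Record $j$ contains an index $i_j$, a state name $\hat\sigma_j$, a running sign $t_j$, and a coin.

Since $|\Sigma|=q^{8\log(k+1)}$, a state name takes exactly $8\log(k+1)\le16\log m$ symbols. Counts, indices and signs take one symbol each. In total there are at most $3m^2$ new symbols.

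Define

$$\mu=\frac{2q^2}{c}\,\bigl(2q^2|\Sigma|\delta\bigr)^\nu\,\kappa\bigl(a^*,\{i_1,\dots,i_\nu\}\bigr).$$

This depends only on $(a^*,\nu,i_1)$, since $S=\{0\}$ means $\nu=1$ and $i_1=0$. As $|\Sigma|\ge q^8$, for $\nu\ge1$ we have $|\mu|\le16q^5/|\Sigma|\le1$.

**The new tests.** Put $t_0=u_1^*$ and $\operatorname{sign}(0)=1$. We impose the following conditions, leaving records $j>\nu$ unconstrained.

1. All tests of $\mathcal S$ pass on $u^*$.
2. $1\le\nu\le m$ and $0\le i_1<\dots<i_\nu\le n$.
3. For $j\le\nu$, block $i_j$ has state $\hat\sigma_j$.
4. For $0\le j\le\nu$, every block $i$ with $i_j<i<i_{j+1}$ has state in $W$. Here the two end values are taken to be $-1$ and $M$.
5. For $j\le\nu$, the coin for $|\beta_{y^*_{i_j}}(\hat\sigma_j)|/\delta$ passes, and $(-1)^{t_j}=(-1)^{t_{j-1}}\operatorname{sign}\beta_{y^*_{i_j}}(\hat\sigma_j)$.
6. The global coin for $|\mu|$ passes, and $(-1)^t=(-1)^{t_\nu}\operatorname{sign}\mu$.

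An indirect reference such as $y^*_{i_j}$ or $t_\nu$ is implemented by one test for each possible value of the pointer. That test passes automatically when the pointer has another value. Every new test therefore reads at most one state name and six further symbols, which is within the bound $w$.

**Value and mass.** Fix $y^*$ and a set $S\subseteq\{0,\dots,n\}$ of size between $1$ and $m$. The count and indices describe $S$ with probability $q^{-1-|S|}$. The state names are correct with probability $|\Sigma|^{-|S|}$. The sign conditions hold with probability $2^{-1-|S|}$, and they force $(-1)^t$ to be the product of $(-1)^{u_1^*}$, the signs of the $\beta$ factors, and the sign of $\mu$.

If the coins had no rounding error, the contribution of $S$ to $\operatorname{val}_{\mathcal S'}$, given $y^*$, would therefore be

$$(-1)^{u_1^*}\operatorname{acc}_{\mathcal S}(u^*)\,\frac{\mu}{2q^2}\prod_{i\in S}\frac{\beta_{y_i^*}(\sigma_i)}{2q^2|\Sigma|\delta}\prod_{i\notin S}\mathbf 1_W(\sigma_i).$$

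Multiplying by $c$ gives exactly the corresponding term of (5). For each setting of the non-coin symbols at most $m+1$ coins are used, so rounding changes the whole value by at most $(m+1)q^{-m}$. This proves (4).

Finally, acceptance requires $\mathcal S$ to accept $u^*$ and the global coin to pass. The latter has conditional probability at most $1/q$, which gives the bound on the mass. ∎

#### 6.2.4 The Decision List

We recursively construct functions $G_l$ and samplers $\mathcal S_{l,j}$ in slots $0\le j<2m$. Write $\operatorname{acc}_{l,j}$ and $\operatorname{val}_{l,j}$ for their acceptance indicators and values. Start with $G_0=0$, $\Omega_0=0$, and samplers $\mathcal S_{0,j}$ of seed length one that always reject. Put $b_1=b$, $b_l=1$ for $l>1$, and $c=-2/(q-2m)$.

With $(a,u)$ the symbols of level $l$, define

$$G_l=\Omega_l\cdot\begin{cases}(-1)^{u_1}\bigl(2\operatorname{acc}_{l-1,a}(u)-1\bigr)&\text{if }a<2m,\\[3pt] G_{l-1}+b_l(-1)^a(1-\Omega_{l-1})&\text{if }a\ge2m.\end{cases} \tag{6}$$

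Each sampler reads a prefix of $u$ as its seed. By induction, $G_l\in\{\pm1\}$ when $\Omega_l=1$, and $G_l=0$ otherwise. We maintain the invariant

$$G_l\equiv c\sum_{j<2m}\operatorname{val}_{l,j}+E_l,\qquad\|E_l\|_\infty\le3m^2\,l\,q^{-m}, \tag{7}$$

in which all terms depend only on levels $\le l$.

Substitute (7) for $l-1$ into (6). The pure part stays pure, and the old error does not grow. The rest is a sum of $2m+2$ expressions of the form (4).

- For each $j<2m$, use $\mathcal S_{l-1,j}$ with $A=2\cdot\mathbf 1[a=j]$ and $B=c\,\mathbf 1[a\ge2m]$. The choice of $c$ gives $\sum_a(A+B)=0$.
- Use the sampler with seed length one and no tests, whose value is zero, with $A=-\mathbf 1[a<2m]$ and $B=-A$.
- Use the sampler with seed length one that accepts when $u_1$ is even or $\Omega_{l-1}=1$. Its value is $(1-\Omega_{l-1})/2$. Take $A=0$ and $B=2b_l(-1)^a\mathbf 1[a\ge2m]$.

Apply Lemma 3 to each expression, and keep the successor of $\mathcal S_{l-1,j}$ in slot $j$. The last two expressions give two samplers *born at level $l$*. These overwrite slots $2(l\bmod m)$ and $2(l\bmod m)+1$.

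An overwritten sampler either descends from an always-rejecting one, or was born at level $l-m$ and has passed through Lemma 3 at least $m$ times. Its mass is therefore at most $q^{-m}$. The error added at level $l$ is at most

$$\bigl((2m+2)(m+2)+2\bigr)q^{-m}\le3m^2q^{-m},$$

which proves (7).

Every retained sampler has passed through Lemma 3 at most $m$ times. Its seed length is at most $1+3m^3<M$, so the recursion is well defined. The construction also gives two facts:

- The samplers $\mathcal S_{l,j}$ name only blocks in levels $l-m,\dots,l$.
- For $l>m$ they do not depend on $b$, since those born at level 1 have been overwritten.

Finally, set $F_b=G_N+1-\Omega_N$.

#### 6.2.5 Verifying the Three Properties

**Property (i).** Let $V_l$ be the sum of $V_W$ over the blocks of level $l$, and put $V_0=1$. Then $V_l\ge0$, with equality exactly when $\Omega_l=1$.

Using Lemma 2(b), represent every function of a single symbol by a polynomial of degree at most $D_0$. For the sampler $\mathcal S_{l-1,j}$ run on level $l$, define a polynomial $Z_{l,j}$ as follows. Sum, over all tests and all values of the symbols read by the test, the indicator of those values multiplied by $0$, $1$ or $V_E$, according as the test passes, fails or requires a state in $E$.

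The degree of $Z_{l,j}$ is at most $(w+1)D_0$. When $\Omega_l=1$, it is nonnegative and vanishes exactly when the sampler accepts.

Form a list of polynomials that starts with $V_N$ and continues, for $l=N,\dots,1$, with

$$-(-1)^{u_1}\sum_{j<2m}\mathbf 1[a=j]\,Z_{l,j},\qquad(-1)^{u_1}\mathbf 1[a<2m],\qquad b_l(-1)^aV_{l-1}.$$

If all polynomials preceding those of level $l$ vanish, then $\Omega_l=1$, so the symbols of level $l$ are represented correctly. Comparison with (6) shows that $F_b$ is the sign of the first nonzero polynomial in the list. There always is one, since $V_0=1$.

The domain is finite. Hence, for a sufficiently small $\eta>0$, weighting the $i$th polynomial by $\eta^i$ and summing gives a nowhere-vanishing polynomial with sign $F_b$. The polynomials of level $l$ involve only levels $l-m-1,\dots,l$. Their degree is at most

$$D=(w+3)D_0=h\sqrt m\,2^{O(\sqrt{\log m})}.$$

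**Property (ii).** Taking expectations in Lemma 2(c) gives $\Pr[\sigma\in W,\ y(\sigma)=a]\le2/q$. Therefore the probability that some level has $\Omega_l=0$ or first symbol below $2m$ is at most

$$N\bigl(Mq^{-5}+4m/q\bigr)\le5m(m+1)q^{-3/4}\le q^{-1/2}.$$

Outside this event, $F_b=b(-1)^a$, where $a$ is the first symbol of level 1.

**Property (iii).** Let $\Pi_\ell$ be the indicator that every level $l>\ell$ has $\Omega_l=1$ and first symbol at least $2m$. Unrolling (6) gives

$$F_b=\Pi_\ell G_\ell+R_\ell,$$

where $R_\ell$ collects the decisions made above level $\ell$. These use only levels $\ge\ell$ and the samplers $\mathcal S_{l,j}$ with $l\ge\ell$. By the two facts in Section 6.2.4, for $\ell>m$ the function

$$F^{(\ell)}=R_\ell+c\,\Pi_\ell\sum_j\operatorname{val}_{\ell,j}$$

is independent of $b$ and depends only on levels $\ge\ell-m$.

Put $E_{b,\ell}=\Pi_\ell E_\ell$, which is bounded by $3m^2Nq^{-m}\le q^{1-m}$. The remainder is

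$$U_{b,\ell}=\Pi_\ell\Bigl(G_\ell-c\sum_j\operatorname{val}_{\ell,j}-E_\ell\Bigr).$$

It is bounded by $1+2m|c|+q^{1-m}\le3$. By (7), it is a pure function of the levels $\le\ell$ multiplied by a function of the levels above $\ell$. Each of its monomials thus contains more than $hm$ variables from levels $\le\ell$. ∎

### 6.3 Proofs of the Corollaries

#### 6.3.1 Corollary 1

For (a), take the least $m\ge C$ with $m/\lambda(m)\ge2K$. Then $\lambda(m)=K^{1+o(1)}$. Put $r=\lfloor d^{1/\lambda(m)}\rfloor$ and $c=1/(2\lambda(m))$. For large $d$ we have $r\ge\max\{m^4,d^c\}$ and $r^{-m}\le d^{-K}$, so Theorem 1 applies.

For (b), take $m=\lceil(\log d)^{2-\eta}\rceil$ and $r=m^4$. For large $d$ we have $\lambda(m)\log r\le\log d$, $r\ge\log d$ and $r^{-m}\le2^{-m}$. ∎

#### 6.3.2 Corollary 2

Apply (2) to the first round, with $\Phi_1=\Phi$. For some $\pi$, the cross-moments of $f=f_{\pi,+}$ and $f'=f_{\pi,-}$ are both within $\epsilon$ of the same vector. Hence

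$$\bigl\|\mathbb E\bigl[\mathbf 1[f\ne f']\,f\,\Phi\bigr]\bigr\|=\tfrac12\bigl\|\mathbb E[(f-f')\Phi]\bigr\|\le\epsilon.$$

The equal mixture of the two labelings therefore belongs to $\Gamma_\Phi(Q)$. Its label is uniform wherever $f\ne f'$, an event of probability at least $1-1/r$. Since $L\ge0$, this gives the entropy bound.

The hinge loss is at least $\mathbf 1[f\ne f']\,(1-f\langle\alpha,\Phi\rangle)$. Taking expectations gives the second bound. ∎

#### 6.3.3 Corollary 3

We adapt the simulation of local protocols by statistical queries in [6]. For user $j$ in the current batch, let $\mu_j=R_j(\cdot|x_0,1)$ for a fixed $x_0$. By privacy, all message distributions of this user have the same support as $\mu_j$. On that support define

$$\phi_j(x)=\left(\frac{R_j(o|x,1)-R_j(o|x,-1)}{2\sqrt{\mu_j(o)}}\right)_o.$$

Privacy gives $\|\phi_j(x)\|_2\le e^\xi$. Let $\Phi$ be the concatenation of the $\phi_j$, divided by $\sqrt n\,e^\xi$.

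The probability that user $j$ sends $o$ is a term determined by $P_X$, plus $\sqrt{\mu_j(o)}\;\mathbb E[Y\phi_j(X)]_o$. By Cauchy–Schwarz, any admissible answer for $\Phi$ gives estimates of the users' message distributions whose $\ell_1$ errors sum to at most $ne^\xi\epsilon$. Replacing each estimate by a nearest probability vector in $\ell_1$ at most doubles its error.

Sampling independently from these vectors simulates the batch within total variation $ne^\xi\epsilon$. An $r$-round learner therefore simulates the whole protocol within $rne^\xi\epsilon\le1/r$, for any admissible answers. Theorem 1 now gives error at least $1/2-2/r$. ∎
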